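# On the ontologies that admit correct concept learning in description logics

Claude

*Autonomous unpublished manuscript*

**Abstract** Every concept of $\mathcal{ALC}$ with inverse roles, bounded qualified number restrictions and local reflexivity can be learned exactly from a suitable finite interpretation. We ask for which ontologies (TBoxes) this remains true when the interpretation must be a model of the ontology. The property concerns concepts of every modal depth. We show that each failure is nevertheless witnessed by a concept of polynomial size that is no deeper than the TBox, and that deciding the property is ExpTime-complete. The reason is that every TBox of these logics has a *finite closure*: a TBox, computable in exponential time, whose consequences are exactly the inclusions true in all finite models of the original. Such closures were known for Horn logics. The closure is the weakest strengthening of the TBox that admits correct learning. It cannot always have polynomial size unless ExpTime $\subseteq$ P/poly, and one nominal can prevent its existence.

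**Keywords** Concept learning · Description logics · Universal interpretations · Finite model reasoning

## 1 Introduction

A finite training system can suffice for learning a description logic (DL) concept exactly. Divroodi, Ha, Nguyen and Nguyen [6] proved this for the extensions of $\mathcal{ALC}$ with inverse roles ($I$), qualified number restrictions up to a bound $k$ ($Q_k$) and local reflexivity ($\mathsf{Self}$). They called the property *C-learnability*. In this paper, we determine the ontologies under which it survives.

The training systems of [6] are *universal interpretations*: finite interpretations in which every satisfiable concept up to a given modal depth has an instance. Their construction assumes that there is no TBox. If the domain is described by a TBox $\mathcal T$, then the training system should be a model of $\mathcal T$, and the learned concept should be equivalent to the target under $\mathcal T$.

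This can make learning impossible. Suppose that every paper has two authors and at least four reviewers, and that every person writes one paper and reviews two. A paper with five reviewers is consistent with these axioms. By counting, no finite model contains one, so no training system distinguishes that concept from $\bot$. This raises three questions:

- Which TBoxes admit correct learning of all concepts?
- Can they be recognized by an algorithm?
- What has to be added to the other TBoxes?

### 1.1 Related work on concept learning

The learner of [6] is the MiMoD algorithm, which finds a fitting concept of least modal depth. Ten Cate et al. [18] studied finite sets of examples that characterize a concept uniquely in fragments of $\mathcal{ALCQI}$. They also allowed DL-Lite ontologies, of a kind under which any two inequivalent concepts are separated by a finite model. Funk et al. [8] studied learning by bounded fitting in expressive DLs. We know of no work that characterizes the TBoxes under which finite training systems suffice.

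### 1.2 Related work on finite model reasoning

Calvanese [3] and Lutz et al. [13] decided finite satisfiability in $\mathcal{ALCQI}$ by systems of linear inequalities. Pratt-Hartmann [15] extended the ExpTime bound of [13] to the guarded two-variable fragment with counting. These systems are built anew for each concept and grow with it. They therefore do not decide a property that quantifies over all concepts.

A second approach adds axioms to the TBox, once and for all, so that finite reasoning becomes unrestricted reasoning. It began with the cycle reversion of Cosmadakis et al. [4] for database dependencies (see also [1]). Rosati [16] adapted it to DL-Lite$_{\mathcal F}$, and Ibáñez-García [9] gave preliminary results on DL-Lite with cardinality constraints. The strongest results of this kind that we know are due to Ibáñez-García et al., for Horn-$\mathcal{ALCFI}$ [11] and for subsumption in Horn-$\mathcal{SHIQ}$ [10]. These logics exclude general disjunction and upper bounds greater than one.

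### 1.3 Our contributions

Let $\mathcal T$ be an arbitrary TBox of $\mathcal{ALCQI}$ with $\mathsf{Self}$, with numbers written in binary. We prove the following.

- $\mathcal T$ has a finite closure $\mathcal T^*$ with the same signature and modal depth. It is computable in exponential time, and each of its axioms has polynomial size (Theorem 4.3). Thus the reduction of finite to unrestricted consistency and subsumption in [11,16] needs no Horn restriction.
- A satisfiable $\mathcal T$ admits correct learning iff it is equivalent to $\mathcal T^*$. This holds iff it has a finite universal model for its own modal depth, with the bound on numbers raised by one (Theorem 5.2). Deciding this is ExpTime-complete (Theorem 5.4). To our knowledge, even decidability is new.
- Raising the bound is necessary, closures of polynomial size are unlikely, and nominals cannot be added (Sect. 6).

Several tools are borrowed. Balance equations come from [3,13,15], and Bowen [2] used similar equations to approximate invariant colourings of free groups by periodic ones. Recording partial counts along an ordered list of types is an idea of [15]. The new step is to express these partial counts by small concepts, and to show that this one finite set of concepts controls all depths and all numbers.

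### 1.4 The structure of this paper

Section 2 fixes notation and states the results that we cite. Section 3 introduces stars and test concepts. Section 4 constructs the finite closure, which Sect. 5 applies to learning. Section 6 shows the limits of the results, and Sect. 7 concludes.

## 2 Notation and semantics

A signature $\Sigma$ consists of finitely many concept names $A$ and role names $r$. A *role* $R$ is a role name $r$ or its inverse $r^-$. Concepts are given by
$$C ::= \top \mid A \mid \exists r.\mathsf{Self} \mid \neg C \mid C\sqcap C \mid {\geq} h\,R.C \qquad (h\geq 1).$$
The semantics is standard. An element satisfies ${\geq}h\,R.C$ if it has at least $h$ $R$-successors in $C$, and it satisfies $\exists r.\mathsf{Self}$ if it has an $r$-loop. We use $\bot,\sqcup,\exists,\forall,{<}h$ and ${=}h$ as abbreviations. The *modal depth* $\mathsf{mdepth}(C)$ is the nesting depth of number restrictions in $C$.

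Let $\Phi$ be a finite set of features among $I$, $Q_k$ and $\mathsf{Self}$. As in [6], $\mathcal L_{\Sigma,\Phi}$ consists of the concepts over $\Sigma$ that use only features in $\Phi$, where a number $h>1$ requires some $Q_k\in\Phi$ with $k\geq h$. Its concepts of depth at most $\ell$ form $\mathcal L_{\Sigma,\Phi,\ell}$.

A *TBox* is a finite set of inclusions $C\sqsubseteq D$. An *ABox* is a non-empty finite set of assertions $C(a)$, $r(a,b)$ and $a\neq b$. Both may use all features.

A concept is *(finitely) $\mathcal T$-satisfiable* if it is non-empty in some (finite) model of $\mathcal T$. Two concepts are *$\mathcal T$-equivalent* if they agree in all models of $\mathcal T$. We write $\models_{\rm fin}$ for entailment over finite models. A *finite closure* of $\mathcal T$ is a TBox $\mathcal T'$ such that, for all concepts $C$ and $D$,
$$\mathcal T'\models C\sqsubseteq D \iff \mathcal T\models_{\rm fin}C\sqsubseteq D .$$
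A finite closure holds in all finite models of $\mathcal T$, and any two finite closures are equivalent.

The *neighbours* of an element are its $R$-successors for all roles $R$, and *distance* refers to this relation. An interpretation is *finitely branching* if each element has finitely many neighbours. The truth of a concept of depth $\ell$ at $x$ depends only on the restriction of the interpretation to the elements within distance $\ell$ of $x$. In particular, a disjoint union of models of $\mathcal T$ is a model of $\mathcal T$.

We use two published results.

**Fact 2.1** ([6], Lemmas 3.1, 3.2 and 5.3)

1. *$\mathcal L_{\Sigma,\Phi,\ell}$ has finitely many concepts up to equivalence.*
2. *Let $\mathcal I$ be finite and $C\in\mathcal L_{\Sigma,\Phi}$. Given $(\mathcal I,C^{\mathcal I})$, every run of MiMoD for $\mathcal L_{\Sigma,\Phi}$ returns some $C'\in\mathcal L_{\Sigma,\Phi}$ with $C'^{\mathcal I}=C^{\mathcal I}$ and $\mathsf{mdepth}(C')\leq\mathsf{mdepth}(C)$.*

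MiMoD returns a union with one disjunct for each block of positive examples. So it returns $\bot$ when $C^{\mathcal I}=\emptyset$.

**Fact 2.2** ([12,15]) *Satisfiability and finite satisfiability of the guarded two-variable fragment with counting are in ExpTime, with numbers in binary. By the standard translation, so are $\mathcal T$-satisfiability and finite $\mathcal T$-satisfiability of a concept, with $\mathcal T$ part of the input.*

The next lemma is a standard unravelling argument.

**Lemma 2.3** *If a TBox and an ABox have a common model, then they have a finitely branching one.*

*Proof* Let $\mathcal J$ be a common model, and let $\Gamma$ be the set of subconcepts of the TBox and the ABox. For each element $x$ and each ${\geq}h\,R.D\in\Gamma$ true at $x$, choose $h$ witnesses. Let $W_R(x)$ be the finite set of $R$-successors chosen for $x$.

We build an interpretation with a map $\pi$ into $\mathcal J$. Start with the restriction of $\mathcal J$ to the named elements, with $\pi$ the identity. Process the elements $u$ in order of creation. For each $R$ and each $y\in W_R(\pi(u))$ that is not yet the image of an $R$-successor of $u$, add a fresh $R$-successor of $u$. Map it to $y$, and give it the concept names and loops of $y$.

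Since loops are copied, every such $y$ differs from $\pi(u)$. Hence $\pi$ maps the $R$-successors of each $u$ injectively to $R$-successors of $\pi(u)$, and the image contains $W_R(\pi(u))$. By structural induction, $u$ and $\pi(u)$ satisfy the same concepts of $\Gamma$. □

## 3 Stars and test concepts

Fix a TBox $\mathcal T$ of size $n$. By adding a tautology, we may assume that it contains a number restriction. Let $k\geq1$ be its largest number and $d\geq1$ its largest modal depth. Let
$${\geq}h_1\,R_1.D_1,\ \ldots,\ {\geq}h_m\,R_m.D_m$$
be the number restrictions among its subconcepts. Let $\Sigma_{\mathcal T}$ be its signature. Let $\Phi_{\mathcal T}$ consist of $I$ and $Q_{k+1}$, together with $\mathsf{Self}$ if $\mathcal T$ uses it.

Let $G_1,\ldots,G_t$ list, without repetition, the concept names of $\mathcal T$, its subconcepts $\exists r.\mathsf{Self}$, and $D_1,\ldots,D_m$. A *colour* is a set $c\subseteq\{G_1,\ldots,G_t\}$. We write $\hat c$ for the conjunction of the members of $c$ and the negations of the other $G_l$. The colour of an element is the unique $c$ such that it satisfies $\hat c$.

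A *port* is a pair $(R,b)$, where $R$ is a role over $\Sigma_{\mathcal T}$ and $b$ is a colour. List the ports as $p_1,\ldots,p_N$, ordered first by role and then lexicographically by colour. The port $(R,b)$ *counts for* $i$ if $R=R_i$ and $D_i\in b$.

A *star* is a pair $(c,\nu)$, where $c$ is a colour and $\nu$ maps ports to natural numbers. In a finitely branching interpretation, the *star of $x$* consists of the colour of $x$ and the numbers $\nu(R,b)$ of its $R$-successors of colour $b$.

Let $V=\prod_i\{0,\ldots,h_i\}$. For $0\leq j\leq N$, the *$j$th tally* $\tau_j(\nu)\in V$ is given by
$$\tau_j(\nu)_i=\min\Big(h_i,\ \sum_{l\leq j,\ p_l\text{ counts for }i}\nu(p_l)\Big).$$
The final tally $\tau_N(\nu)$ is determined by $\tau_j(\nu)$ and the values of $\nu$ on $p_{j+1},\ldots,p_N$.

A star $(c,\nu)$ assigns a truth value to every subconcept of $\mathcal T$. A concept name or a concept $\exists r.\mathsf{Self}$ is true iff it belongs to $c$. The $i$th number restriction is true iff $\tau_N(\nu)_i=h_i$. Boolean constructors are evaluated as usual. The star is *admissible* if:

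- **(A1)** every inclusion of $\mathcal T$, read as an implication, is true;
- **(A2)** for each $i$, $D_i$ is true iff $D_i\in c$;
- **(A3)** if $\exists r.\mathsf{Self}\in c$, then $\nu(r,c)\geq1$ and $\nu(r^-,c)\geq1$.

Admissibility depends only on $c$ and the truncated values $\min(\nu(p),k)$.

A *balanced family* is a finite multiset $M$ of admissible stars such that, for all colours $c,b$ and all role names $r$ of $\mathcal T$,
$$\sum_{(c,\nu)\in M}\nu(r,b)=\sum_{(b,\nu)\in M}\nu(r^-,c).\tag{1}$$
A sum of balanced families is balanced. A star is *supported* if it occurs in some balanced family. The stars of a finite model of $\mathcal T$ form a balanced family, because both sides of (1) count the $r$-edges from colour $c$ to colour $b$.

A star has exponentially many entries. A test concept describes just one entry, together with the tally that precedes it. For $0\leq q\leq h$, let $[q]_h\,R.C$ stand for ${=}q\,R.C$ if $q<h$, and for ${\geq}h\,R.C$ if $q=h$.

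Let $p_j=(R,b)$. Let $B_{j,i}$ be a concept that holds at an element of colour $b'$ iff $(R_i,b')$ precedes $p_j$. If $R_i\neq R$, we take $\top$ or $\bot$. Otherwise we take the union, over all $l$ with $G_l\in b$, of the conjunctions saying that $G_l$ fails and that $G_1,\ldots,G_{l-1}$ have the values given by $b$.

For a colour $c$, a vector $v\in V$ and $0\leq q\leq k+1$, define the *test concept*
$$U(c,j,v,q)=\hat c\ \sqcap\ [q]_{k+1}\,R.\hat b\ \sqcap\ \mathop{\sqcap}\limits_{i=1}^m\,[v_i]_{h_i}\,R_i.(D_i\sqcap B_{j,i}).$$

**Lemma 3.1** *There are $2^{O(n)}$ test concepts. Each belongs to $\mathcal L_{\Sigma_{\mathcal T},\Phi_{\mathcal T},d}$ and has size polynomial in $n$. An element with star $(c',\nu)$ satisfies $U(c,j,v,q)$ iff*
$$c'=c,\qquad \tau_{j-1}(\nu)=v,\qquad \min(\nu(p_j),k+1)=q.$$

*Proof* We have $t,m=O(n)$, so there are $2^{O(n)}$ colours and ports. The binary lengths of the $h_i$ sum to $O(n)$, so $|V|$ and $k$ are at most $2^{O(n)}$. Each $G_l$ has size $O(n)$ and depth at most $d-1$, which gives the bounds on size and depth. For the last claim, the $R_i$-successors in $D_i\sqcap B_{j,i}$ are exactly those recorded by the ports that precede $p_j$ and count for $i$. □

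## 4 The finite closure of a TBox

Define
$$\mathcal T^*=\mathcal T\cup\{U\sqsubseteq\bot \mid U\text{ is a test concept that is not finitely }\mathcal T\text{-satisfiable}\}.$$
Clearly, $\mathcal T$ and $\mathcal T^*$ have the same finite models. We show that every finite part of a finitely branching model of $\mathcal T^*$ occurs in one of them. The first lemma treats a single star.

**Lemma 4.1** *In a finitely branching model of $\mathcal T^*$, the star of every element is supported.*

*Proof* Let $x$ have star $(c,\nu)$. Write $a\approx a'$ if $\min(a,k+1)=\min(a',k+1)$. For each $1\leq j\leq N$, the element $x$ satisfies
$$U\big(c,\ j,\ \tau_{j-1}(\nu),\ \min(\nu(p_j),k+1)\big).$$
This concept is therefore not forbidden by $\mathcal T^*$, so it is finitely $\mathcal T$-satisfiable. By Lemma 3.1, there is a supported star $(c,\mu_j)$ with
$$\tau_{j-1}(\mu_j)=\tau_{j-1}(\nu),\qquad \mu_j(p_j)\approx\nu(p_j).\tag{2}$$

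*Step 1.* We show by induction on $j$ that there is a supported star $(c,\lambda_j)$ with $\lambda_j(p_l)\approx\nu(p_l)$ for all $l\leq j$. Take $\lambda_1=\mu_1$.

For $j>1$, put $\lambda=\lambda_{j-1}$ and $\mu=\mu_j$. Since all $h_i\leq k$, the induction hypothesis and (2) give
$$\tau_{j-1}(\lambda)=\tau_{j-1}(\nu)=\tau_{j-1}(\mu).\tag{3}$$
Add a balanced family containing $(c,\lambda)$ to one containing $(c,\mu)$. In these two occurrences, exchange the values of $\lambda$ and $\mu$ on $p_1,\ldots,p_{j-1}$.

By (3), each of the two stars keeps its final tally, so (A1) and (A2) still hold. Condition (A3) constrains each port separately and holds for both $\lambda$ and $\mu$, so it is preserved too. The sum $\lambda+\mu$ is unchanged, so (1) still holds. The modified $\mu$ is the required $\lambda_j$.

*Step 2.* Put $\lambda=\lambda_N$. Wherever $\lambda$ and $\nu$ differ, both are at least $k+1$. Write
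$$\lambda-\nu=\varepsilon_1+\cdots+\varepsilon_z,$$
where each $\varepsilon_i$ has values in $\{-1,0,1\}$ and vanishes wherever $\lambda$ and $\nu$ agree. Take $z+1$ copies of a balanced family containing $(c,\lambda)$, and replace $z+1$ occurrences of that star by
$$(c,\nu),\ (c,\lambda+\varepsilon_1),\ \ldots,\ (c,\lambda+\varepsilon_z).$$
All these stars agree with $(c,\lambda)$ after truncation at $k$, so they are admissible. Their vectors sum to $(z+1)\lambda$, so (1) is preserved. Hence $(c,\nu)$ is supported. □

**Lemma 4.2** *Let $\mathcal J$ be a finitely branching model of $\mathcal T^*$ over any signature containing $\Sigma_{\mathcal T}$. Let $F\subseteq\Delta^{\mathcal J}$ be finite and non-empty. Then $\mathcal T$ has a finite model $\mathcal I$ with $F\subseteq\Delta^{\mathcal I}$ such that:*

1. *$\mathcal I$ and $\mathcal J$ have the same restriction to $F$;*
2. *if $x\in F$ has all its $\mathcal J$-neighbours in $F$, then it has no further neighbours in $\mathcal I$.*

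*Proof* By Lemma 4.1, we can choose for each $x\in F$ a balanced family containing the star of $x$. Index the sum of these families as $(c_x,\nu_x)_{x\in X}$, where $X\supseteq F$ is finite and each $x\in F$ indexes its own star.

Define an interpretation $\mathcal I_0$ on $X$. On $F$ it agrees with $\mathcal J$. Each $x\in X\setminus F$ receives the concept names in $c_x$, and an $r$-loop for each $\exists r.\mathsf{Self}\in c_x$. There are no other edges. For every port $(R,b)$, let
$$\delta_x(R,b)=\nu_x(R,b)-\#\{y\mid R^{\mathcal I_0}(x,y),\ c_y=b\}.$$
This deficit is non-negative, by the definition of a star if $x\in F$ and by (A3) otherwise.

Each $r$-edge of $\mathcal I_0$ from an element labelled $c$ to one labelled $b$ removes one unit from both sides of (1). Hence
$$\sum_{x:\,c_x=c}\delta_x(r,b)=\sum_{y:\,c_y=b}\delta_y(r^-,c).$$
Pair off the units on the two sides, for all $c$, $r$ and $b$. This gives a list of triples $(x_l,r_l,y_l)$, $1\leq l\leq z$. Exactly $\delta_x(r,b)$ of them have the form $(x,r,y)$ with $c_y=b$, and exactly $\delta_x(r^-,b)$ have the form $(y,r,x)$ with $c_y=b$.

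The list may contain repetitions and loops, so we pass to a cyclic cover. Let $\mathcal I$ have domain $X\times\mathbb Z_{z+1}$, with a copy of $\mathcal I_0$ on each $X\times\{g\}$. For all $l$ and $g$, add an $r_l$-edge from $(x_l,g)$ to $(y_l,g+l)$.

Edges of $\mathcal I_0$ shift the second coordinate by $0$, and the $l$th triple shifts it by $l$. So all these edges are distinct, and no added edge lies inside a copy. In particular, no loop is added. It follows that $(x,g)$ has exactly $\nu_x(R,b)$ $R$-successors $(y,g')$ with $c_y=b$.

We claim that $(x,g)$ satisfies a subconcept of $\mathcal T$ iff the star $(c_x,\nu_x)$ makes it true. We use structural induction. Concept names and $\exists r.\mathsf{Self}$ are correct by construction, and the Boolean cases are immediate. For ${\geq}h_i\,R_i.D_i$, the induction hypothesis and (A2) show that $(y,g')\in D_i^{\mathcal I}$ iff $D_i\in c_y$. So the restriction holds at $(x,g)$ iff $\tau_N(\nu_x)_i=h_i$. This proves the claim, and (A1) gives $\mathcal I\models\mathcal T$.

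Identify $x\in F$ with $(x,0)$. Assertion 1 holds because no edge was added inside a copy. If all $\mathcal J$-neighbours of $x$ lie in $F$, then $\delta_x=0$ and no triple involves $x$. This gives assertion 2. □

**Theorem 4.3** (Finite closure) *Let $\mathcal A$ be any ABox, with no restriction on its signature, modal depth or numbers. Then $\mathcal T\cup\mathcal A$ has a finite model iff $\mathcal T^*\cup\mathcal A$ has a model. In particular, $\mathcal T^*$ is a finite closure of $\mathcal T$. It has size $2^{O(n)}$, uses only concepts of $\mathcal L_{\Sigma_{\mathcal T},\Phi_{\mathcal T},d}$, and is computable in time $2^{{\rm poly}(n)}$.*

*Proof* A finite model of $\mathcal T\cup\mathcal A$ is a model of $\mathcal T^*\cup\mathcal A$.

Conversely, suppose that $\mathcal T^*\cup\mathcal A$ has a model. By Lemma 2.3, it has a finitely branching model $\mathcal J$. Let $\ell$ bound the depths of the concepts in $\mathcal A$, and let $F$ be the finite set of elements within distance $\ell$ of the named elements. Take $\mathcal I$ from Lemma 4.2, and interpret individual names as in $\mathcal J$.

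An element at distance less than $\ell$ from a named element has all its $\mathcal J$-neighbours in $F$. By assertions 1 and 2, each named element therefore has the same neighbourhood of radius $\ell$ in $\mathcal I$ as in $\mathcal J$, and the edges between named elements are the same. Hence $\mathcal I\models\mathcal A$.

Taking $\mathcal A=\{(C\sqcap\neg D)(a)\}$ shows that $\mathcal T^*$ is a finite closure. The bounds follow from Lemma 3.1 and one application of Fact 2.2 to each test concept. □

## 5 C-learnability under a TBox

Let $\mathcal T$ be satisfiable, and let $\mathcal L=\mathcal L_{\Sigma,\Phi}$ with $\Sigma\supseteq\Sigma_{\mathcal T}$. A *training system* for $C$ is a pair $(\mathcal I,C^{\mathcal I})$, where $\mathcal I$ is a finite model of $\mathcal T$.

We say that $\mathcal T$ *admits correct learning in $\mathcal L$* if every $C\in\mathcal L$ has a training system on which every run of MiMoD returns a concept $\mathcal T$-equivalent to $C$. It *admits correct learning* if it does so in every such $\mathcal L$. In these terms, the main theorem of [6] says that the empty TBox admits correct learning.

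A model of $\mathcal T$ is *$\mathcal T$-universal* for a language if every $\mathcal T$-satisfiable concept of that language is non-empty in it.

The next lemma shows that the notion does not depend on the choice of MiMoD. A *learner* is any function from training systems to concepts. To prevent the target from being encoded in, say, the size of the domain, we adapt the characteristic sets of grammatical inference [5]. A training system $(\mathcal I,C^{\mathcal I})$ is *characteristic* for $C$ if the learner returns a concept $\mathcal T$-equivalent to $C$ on $(\mathcal I',C^{\mathcal I'})$ whenever $\mathcal I'$ is isomorphic to $\mathcal I$ or to its disjoint union with a finite model of $\mathcal T$.

**Lemma 5.1** *The following are equivalent:*

- (a) *$\mathcal T$ admits correct learning in $\mathcal L$.*
- (b) *For some learner, every concept of $\mathcal L$ has a characteristic training system.*
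- (c) *For every $\ell$, there is a finite $\mathcal T$-universal model for $\mathcal L_{\Sigma,\Phi,\ell}$.*
- (d) *Every $\mathcal T$-satisfiable concept of $\mathcal L$ is finitely $\mathcal T$-satisfiable.*

*Proof* The implications from (d) follow the argument of [6]. Assume (d). By Fact 2.1, $\mathcal L_{\Sigma,\Phi,\ell}$ has finitely many $\mathcal T$-satisfiable concepts up to equivalence. The disjoint union of one finite model for each of them gives (c).

Assume (c). Let $C\in\mathcal L$ have depth $\ell$, and let $\mathcal I$ be finite and $\mathcal T$-universal for $\mathcal L_{\Sigma,\Phi,\ell}$. If MiMoD returns $C'$, then by Fact 2.1 the symmetric difference of $C$ and $C'$ lies in $\mathcal L_{\Sigma,\Phi,\ell}$ and is empty in $\mathcal I$. It is therefore not $\mathcal T$-satisfiable, which gives (a). Universality survives disjoint union with further models, so (b) holds too.

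Now let $C\in\mathcal L$ be empty in all finite models of $\mathcal T$. MiMoD returns $\bot$ on every training system for $C$, so (a) implies that $C$ is $\mathcal T$-equivalent to $\bot$. Under (b), take the disjoint union of characteristic systems for $C$ and for $\bot$. Both concepts label it in the same way, so the learner's output is $\mathcal T$-equivalent to both. Thus each of (a) and (b) implies (d). □

Condition (c) asks for infinitely many universal models. By the next theorem, one is enough.

**Theorem 5.2** *For a satisfiable TBox $\mathcal T$ of modal depth $d$, the following are equivalent:*

1. *$\mathcal T$ admits correct learning.*
2. *$\mathcal T$ admits correct learning in $\mathcal L_{\Sigma_{\mathcal T},\Phi_{\mathcal T}}$.*
3. *There is a finite $\mathcal T$-universal model for $\mathcal L_{\Sigma_{\mathcal T},\Phi_{\mathcal T},d}$.*
4. *Every $\mathcal T$-satisfiable test concept is finitely $\mathcal T$-satisfiable.*
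5. *$\mathcal T$ is equivalent to $\mathcal T^*$.*

*In particular, if some concept is $\mathcal T$-satisfiable only in infinite models, then so is a concept of depth at most $d$ and of size polynomial in that of $\mathcal T$.*

*Proof* The implication 1 ⇒ 2 is trivial. Lemma 5.1 gives 2 ⇒ 3, and Lemma 3.1 gives 3 ⇒ 4. Under 4, every axiom of $\mathcal T^*$ follows from $\mathcal T$, which gives 5. Under 5, Theorem 4.3 shows that every $\mathcal T$-satisfiable concept is finitely $\mathcal T$-satisfiable, and Lemma 5.1 gives 1. For the last statement, such a concept refutes 1 by Lemma 5.1. Hence 4 fails, and Lemma 3.1 gives the bounds. □

A TBox that fails the test has a canonical repair, which excludes no training system.

**Corollary 5.3** *If $\mathcal T$ has a finite model, then $\mathcal T^*$ admits correct learning and has the same training systems as $\mathcal T$. Every TBox that entails $\mathcal T$ and admits correct learning entails $\mathcal T^*$.*

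*Proof* By Theorem 4.3, a $\mathcal T^*$-satisfiable concept is non-empty in a finite model of $\mathcal T$, and that is also a model of $\mathcal T^*$. So Lemma 5.1 applies to $\mathcal T^*$.

Let $\mathcal T'$ entail $\mathcal T$ and admit correct learning. A test concept that is not finitely $\mathcal T$-satisfiable is not finitely $\mathcal T'$-satisfiable. By Lemma 5.1, it is not $\mathcal T'$-satisfiable. □

**Theorem 5.4** *Deciding whether a TBox admits correct learning is ExpTime-complete.*

*Proof* Check that $\mathcal T$ is satisfiable, and then check condition 4 of Theorem 5.2. This takes $2^{O(n)}$ applications of Fact 2.2 to inputs of polynomial size.

For hardness, we use the ExpTime-hard problem of whether an $\mathcal{ALC}$ TBox $\mathcal T_0=\{\top\sqsubseteq C_0\}$ is unsatisfiable [7,17]. Let $B$ and $s$ be fresh, let $r$ range over the role names of $C_0$, and let $\mathcal T$ consist of
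$$B\sqsubseteq C_0\sqcap\mathop{\sqcap}\limits_r\forall r.B\ \sqcap\ {\geq}2\,s.B\ \sqcap\ {<}2\,s^-.B .$$
In a finite model, the number of $s$-edges inside $B$ is at least $2|B|$ and at most $|B|$. So $B$ is empty.

Suppose that $\mathcal T_0$ has a model. Take a copy of it for each node of the infinite binary tree, and put all elements in $B$. Join each element by $s$ to its copies at the two children. This shows that $B$ is $\mathcal T$-satisfiable, so $\mathcal T$ does not admit correct learning.

Suppose that $\mathcal T_0$ has no model. Then $B$ is empty in every model of $\mathcal T$, since otherwise the restriction to $B$ would satisfy $\mathcal T_0$. So $\mathcal T$ is equivalent to $\{B\sqsubseteq\bot\}$. A $\mathcal T$-satisfiable concept of depth $\ell$ holds at an element of a finitely branching model. The neighbourhood of radius $\ell$ of that element is a finite model in which it still holds. By Lemma 5.1, $\mathcal T$ admits correct learning. □

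## 6 On the limits of the results

The feature $Q_{k+1}$ in Theorems 4.3 and 5.2 cannot be replaced by $Q_k$, even if the depth is unrestricted.

*Example 6.1* The TBox of the introduction, with $k=4$, is
$$\begin{aligned}
\mathit{Paper}&\sqsubseteq{=}2\,\mathit{wrote}^-.\top\sqcap{\geq}4\,\mathit{reviews}^-.\top\sqcap\neg\exists\mathit{wrote}.\top\sqcap\neg\exists\mathit{reviews}.\top,\\
\neg\mathit{Paper}&\sqsubseteq{=}1\,\mathit{wrote}.\top\sqcap{=}2\,\mathit{reviews}.\top\sqcap\neg\exists\mathit{wrote}^-.\top\sqcap\neg\exists\mathit{reviews}^-.\top .
\end{aligned}$$
A finite model with $P$ papers has $2P$ persons and $4P$ reviews, so each paper has exactly four reviewers. A tree-shaped model can be grown from a paper with five reviewers. Hence correct learning fails with $\{I,Q_5\}$.

In any model, the $R$-successors of a paper are persons and vice versa. Their number, truncated at 4, depends only on $R$ and on the kind of the element. By induction, every concept of $\mathcal L_{\Sigma_{\mathcal T},\{I,Q_4,\mathsf{Self}\}}$ is $\mathcal T$-equivalent to $\top$, $\bot$, $\mathit{Paper}$ or $\neg\mathit{Paper}$.

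The model with two papers and four persons is thus $\mathcal T$-universal for that whole language, and correct learning in it succeeds. Moreover, every inclusion of that language true in this model already follows from $\mathcal T$. So no finite closure can be written in it. □

The next result concerns the size of closures.

**Proposition 6.2** *No polynomial-time algorithm computes a finite closure of every TBox. If every TBox has a finite closure of polynomial size, then* ExpTime $\subseteq$ P/poly. *Both statements hold already for TBoxes with numbers at most 2.*

*Proof* Let $\Lambda\subseteq\{0,1\}^*$ be in ExpTime. For $w\in\{0,1\}^e$, let $\hat w$ be the corresponding conjunction of literals over concept names $X_1,\ldots,X_e$.

In the standard encoding of alternating polynomial-space machines [7,17], the input enters only through the initial configuration. The encoding thus gives $\mathcal{ALC}$ concepts $C_e$ and $S_e$, computable in time polynomial in $e$, such that $w\in\Lambda$ iff $S_e\sqcap\hat w$ is satisfiable with respect to $\{\top\sqsubseteq C_e\}$. By the finite model property of $\mathcal{ALC}$, the model can be taken finite.

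Let $B$ and $s$ be fresh, and let $r$ range over the role names of $C_e$ and $S_e$. Let $\mathcal T_e$ consist of
$$\begin{gathered}
B\sqsubseteq C_e\sqcap\mathop{\sqcap}\limits_r\forall r.B,\qquad \top\sqsubseteq{<}2\,s.\top\sqcap{<}2\,s^-.\top,\\
X_i\sqsubseteq\forall s.X_i,\qquad\neg X_i\sqsubseteq\forall s.\neg X_i\qquad(1\leq i\leq e),\\
\exists s^-.\top\sqcap\neg\exists s.\top\sqsubseteq B\sqcap S_e .
\end{gathered}$$
Let $\mathcal T'$ be a finite closure of $\mathcal T_e$, of modal depth $\ell$. Let $\mathcal N_w$ be the $s$-path $0,1,2,\ldots$ whose elements all satisfy $\hat w$, with all other names empty. We claim that $\mathcal N_w\models\mathcal T'$ iff $w\in\Lambda$.

Let $w\in\Lambda$. Take a finite model of $\top\sqsubseteq C_e$ with an element $x$ in $S_e\sqcap\hat w$, and put all its elements in $B$. Attach an $s$-path of $2\ell+1$ fresh elements, labelled as in $\mathcal N_w$, that leads to $x$. The result is a finite model of $\mathcal T_e$, and so of $\mathcal T'$. Every neighbourhood of radius $\ell$ in $\mathcal N_w$ is isomorphic to that of one of the first $\ell+1$ fresh elements. Hence $\mathcal N_w\models\mathcal T'$.

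Let $w\notin\Lambda$, and put $E=\hat w\sqcap\exists s.\top\sqcap\neg\exists s^-.\top$. In a finite model of $\mathcal T_e$, the $s$-path from an element of $E$ could not revisit an element, so it would end in $B\sqcap S_e\sqcap\hat w$. Restricting the model to $B$ would then give $w\in\Lambda$. Thus $\mathcal T'\models E\sqsubseteq\bot$. Since $0$ satisfies $E$ in $\mathcal N_w$, the claim follows.

To check $\mathcal N_w\models\mathcal T'$, it suffices to evaluate the inclusions of $\mathcal T'$ at $0,\ldots,\ell$ in the restriction of $\mathcal N_w$ to $0,\ldots,2\ell$. This takes time polynomial in $e$ and the size of $\mathcal T'$. Closures of polynomial size are therefore polynomial advice for $\Lambda$. Computing them in polynomial time would give ExpTime = P, contrary to the time hierarchy theorem. □

A nominal $\{o\}$ is a concept denoting the singleton $\{o^{\mathcal I}\}$.

**Proposition 6.3** *The TBox $\mathcal T=\{\top\sqsubseteq{<}2\,s.\top\sqcap{<}2\,s^-.\top\sqcap\exists u^-.\{o\}\}$ has no finite closure, even among TBoxes with nominals.*

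*Proof* Let $\mathit{First}=\exists s.\top\sqcap\neg\exists s^-.\top$ and $\mathit{Last}=\exists s^-.\top\sqcap\neg\exists s.\top$. In a finite model these concepts have equally many instances, all of which are $u$-successors of $o$. So, for every $h$,
$$\mathcal T\models_{\rm fin}\{o\}\sqcap{\geq}h\,u.\mathit{First}\ \sqsubseteq\ {\geq}h\,u.\mathit{Last}.\tag{4}$$

Let $\mathcal T'$ hold in all finite models of $\mathcal T$. Choose $\ell\geq1$ at least its depth, and $h\geq2$ greater than all its numbers. Let $\mathcal I$ consist of $o$ and $h$ disjoint $s$-paths with $2\ell+1$ elements each. Let $\mathcal J$ consist of $o$, $h$ infinite $s$-paths that have a first element, and $h-1$ infinite $s$-paths that have a last element. In both, $u$ joins $o$ to every element, all other concept and role names are empty, and all individual names denote $o$.

For $j\leq\ell$, the *$j$-position* of a path element is the pair giving the numbers of elements before and after it, each truncated at $j$. The same $j$-positions occur in $\mathcal I$ and $\mathcal J$, and each occurs at least $h-1$ times in both.

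Consider concepts of depth at most $j$ with numbers below $h$. By induction on $j$, each has the same value at $o$ in $\mathcal I$ and $\mathcal J$, and the same value at any two path elements of $\mathcal I$ or $\mathcal J$ with the same $j$-position. Since $\mathcal I\models\mathcal T'$, we get $\mathcal J\models\mathcal T'$. But $\mathcal J$ violates the inclusion in (4). □

The Horn closures of [11,16] also preserve the answers to conjunctive queries. Beyond Horn logics, no closure can do this in general.

*Example 6.4* Let $\mathcal T$ say that $r$ is a bijection and that $B$ is the complement of $A$. Let $\mathcal A=\{B(a),r(a,b),A(b)\}$. In a finite model, $a$ and $b$ lie on a cycle, so some $r$-edge leads from $A$ to $B$.

The two-way infinite path labelled $B$ up to $a$ and $A$ from $b$ onwards has no such edge. Each of its bounded neighbourhoods occurs in a long cycle, so it satisfies every TBox true in the finite models of $\mathcal T$. □

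## 7 Concluding remarks

We have characterized the TBoxes under which the C-learnability theorem of [6] holds, and shown that recognizing them is ExpTime-complete. Any other TBox with a finite model has a weakest strengthening under which the theorem holds, namely its finite closure. The closure also has uses outside learning. Once it is computed, an ordinary reasoner decides finite consistency and finite instance checking for every ABox.

Some questions are not settled here. For a single language weaker than $\mathcal L_{\Sigma_{\mathcal T},\Phi_{\mathcal T}}$, Lemma 5.1 and Theorem 4.3 show that correct learning is possible iff $\mathcal T^*$ has no more consequences in that language than $\mathcal T$. This is a conservative extension problem of the kind studied in [14], and we have not determined whether it is decidable for every such language. We have not treated role inclusions or transitive roles. Finally, Proposition 6.2 does not exclude small TBoxes that use auxiliary symbols and have the right consequences only in the original signature.
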